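\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RFV}{\operatorname{RFV}}
\newcommand{\CRF}{\operatorname{CRF}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{The longest plateau of the relative frailty variance\\ in discrete univariate and shared frailty models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time-invariant frailty models, the relative frailty variance (RFV) measures heterogeneity among survivors. It is constant for gamma frailty, whereas Bardo and Unkel showed that it tends to zero or infinity for a discrete frailty whose support can be listed in ascending order. We determine how long this can be delayed. Fix a band $[a,b]$ with $0<a<b<\infty$, and measure time by the cumulative baseline hazard. Among frailties with mean one and at most $k\geq2$ support points, the longest initial period during which the RFV stays in the band lies between two constant multiples of $\rho^k$. Here $\rho=\rho(a,b)$ is the unique ratio for which geometrically spaced atoms with power weights can give an RFV that oscillates exactly between $a$ and $b$. This determines, up to an additive constant, the number of latent classes needed for a plateau of given length. We also show that a frailty with mean one whose RFV never leaves the band has at least $\ln(y/x)/\ln\rho-O(1)$ support points in every interval $[x,y]\subset(0,1]$, and we construct a discrete frailty that attains this bound. In shared frailty models the results carry over to the cross-ratio function.
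\end{abstract}

\section{Introduction}\label{intro}

Unobserved differences in risk are usually represented in survival analysis by a frailty, a random factor that multiplies the hazard rate. Frail units tend to fail first, so the distribution of this factor among survivors changes over time. Its squared coefficient of variation is the relative frailty variance (RFV), studied by \citet{Hougaard} and \citet{Farrington}. If the frailty is shared within a cluster, the RFV is the cross-ratio function (CRF) minus one \citep{Anderson}. The gamma distribution, which has a constant RFV, is the usual point of reference. A common alternative is a distribution with $k$ freely chosen support points, which are read either as latent classes or as an approximation to an unknown distribution \citep{Heckman,Gasperoni}.

\citet{BU} found that these two choices are incompatible in the long run. By their Proposition~1, if the support of a discrete frailty can be listed in ascending order, then the RFV tends to infinity when the smallest point is zero, and to zero otherwise. \citet{BHU} use this as a reason for working with a family of discrete distributions that also contains the gamma distribution. Some assumption on the support is needed. \citet{Abbring} showed that the rescaled frailty of survivors has a gamma limit when the distribution function is regularly varying at zero, and a discrete distribution whose atoms accumulate at zero can have this property.

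These results are qualitative. They do not say how long a $k$-point frailty can keep its RFV nearly constant, which is what matters over a finite follow-up. Nor do they say how many atoms near zero are needed to keep the RFV within given bounds for ever.

The closest quantitative work concerns the approximation of a power function by sums of exponentials. Geometrically spaced exponents are a standard device there \citep{Bochud,Beylkin,McLean,Cao}. \citet{Braess} bounded the best uniform error for $1/x$, and a recent preprint obtains the sharp exponential rate for uniform approximation of negative powers on a half-line \citep[Theorem~3.2]{Sharp}. That work measures the error in the values of the function. The RFV is a nonlinear expression in the Laplace transform and its first two derivatives, and confining it to a band does not force the Laplace transform to follow any one power. Lower bounds for the former problem therefore do not answer our questions.

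We answer both questions for every fixed band $[a,b]\subset(0,\infty)$ with $a<b$, up to an additive constant in the number of support points. Normalise the frailty to have mean one. Keeping the RFV in the band until the cumulative baseline hazard reaches $\tau$ requires
\[
 k\ \geq\ 1+\frac{\ln(1+a\tau)}{\ln\rho(a,b)}
\]
latent classes, and a bounded number of further classes is sufficient. The constant $\rho(a,b)$ is the spacing ratio of a geometric progression of atoms whose RFV just fills the band. Thus no choice of support points and probabilities improves on the rate given by geometric spacing. The same constant gives the least density of support points, on the logarithmic scale, with which the RFV can stay in the band for ever.

Section~\ref{model} fixes the model and notation. Section~\ref{plateaus} introduces the geometrically spaced distributions, and states and interprets the results. Section~\ref{disc} discusses their scope. All proofs are in the Appendices.

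\section{Frailty models and the RFV}\label{model}

Let $T^{(1)},\dots,T^{(J)}$, $J\geq1$, be event times that are independent given a time-invariant frailty $Z\geq0$, with conditional hazard rates
\[
 \lambda^{(j)}(t\mid Z)=Z\lambda_0^{(j)}(t).
\]
Covariates are held fixed. Given $T^{(j)}>t_j$ for all $j$, the distribution of $Z$ is proportional to $e^{-\Lambda z}P(Z\in dz)$, where $\Lambda=\sum_j\int_0^{t_j}\lambda_0^{(j)}(u)\,du$ is the generic time. We indicate this distribution by a subscript $\Lambda$. The probability of being event-free is $\mathcal L(\Lambda)=\E(e^{-\Lambda Z})$, and
\[
 \RFV(\Lambda)=\frac{\Var_\Lambda(Z)}{\E_\Lambda(Z)^2}.
\]
For $J\geq2$ one has $\CRF=1+\RFV$, with the multivariate CRF of \citet{BU}. Multiplying $Z$ by a constant rescales $\Lambda$, so statements about durations use the customary normalisation $\E(Z)=1$.

It is convenient to allow infinite total mass. Let $\mu$ be a measure on $[0,\infty)$ that is not concentrated at one point and whose Laplace transform is finite on $(0,\infty)$. For $s$ in the interior of the set of real numbers on which this transform is finite, put
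\[
 M_r(s)=\int z^re^{-sz}\,\mu(dz),\qquad m=\frac{M_1}{M_0},\qquad \RFV_\mu=\frac{M_0M_2}{M_1^2}-1 .
\]
Differentiation gives
\begin{equation}\label{ode}
 (\ln M_0)'=-m,\qquad (\ln m)'=-m\RFV_\mu,\qquad (1/m)'=\RFV_\mu .
\end{equation}
Any such measure gives rise to proper frailties. If $X$ has distribution proportional to $e^{-s_0z}\mu(dz)$, then $Z=X/m(s_0)$ has mean one and
\begin{equation}\label{restart}
 \RFV(\Lambda)=\RFV_\mu\bigl(s_0+\Lambda/m(s_0)\bigr).
\end{equation}
We call $Z$ the frailty obtained by \emph{starting $\mu$ at $s_0$}.

The mean frailty of survivors, $m$, is strictly decreasing, so it can serve as a time scale. On its range, an open interval called the \emph{mean domain}, define the analytic functions
\[
 R_\mu(x)=\RFV_\mu\bigl(m^{-1}(x)\bigr),\qquad V_\mu(x)=x^2R_\mu(x).
\]
Then $V_\mu$ is the variance function of the natural exponential family generated by $\mu$ \citep{Morris}. Rescaling $\mu$ by $z\mapsto cz$ replaces $R_\mu(x)$ by $R_\mu(x/c)$. If $\mu$ has finite support $z_{(1)}<\dots<z_{(k)}$, its mean domain is $(z_{(1)},z_{(k)})$.

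\section{Plateaus of the RFV}\label{plateaus}

\subsection{Geometrically spaced frailties and their RFV}

For $\rho>1$ and $\alpha>0$, let $\gamma_{\rho,\alpha}$ put mass $\rho^{\alpha j}$ at the point $\rho^j$, for every $j\in\mathbb Z$. This is a discrete counterpart of the measure $z^{\alpha-1}dz$, which generates the gamma distributions with shape $\alpha$. With
\[
 S_q(s)=\sum_{j\in\mathbb Z}(s\rho^j)^q\exp\{-s\rho^j\},\qquad q,s>0,
\]
we have $M_r(s)=s^{-\alpha-r}S_{\alpha+r}(s)$. Hence the RFV of $\gamma_{\rho,\alpha}$ is
\[
 G_{\rho,\alpha}(s)=\frac{S_\alpha(s)S_{\alpha+2}(s)}{S_{\alpha+1}(s)^2}-1 .
\]
It satisfies $G_{\rho,\alpha}(\rho s)=G_{\rho,\alpha}(s)$, so it is periodic in $\ln s$. Since $m(\rho s)=m(s)/\rho$, the RFV as a function of the mean is also invariant under multiplication of its argument by $\rho$.

\begin{proposition}\label{prop}
For all $0<a<b<\infty$ there is exactly one $\rho=\rho(a,b)>1$ such that $G_{\rho,\alpha}$ has range $[a,b]$ for some $\alpha>0$. The function $\rho(a,b)$ is continuous. For fixed $\theta>0$, as $\delta\downarrow0$,
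\begin{equation}\label{narrow}
 \frac{\pi^2}{\ln\rho(\theta-\delta,\theta+\delta)}
 =\ln\frac1\delta+\Bigl(\frac32+\frac1\theta\Bigr)\ln\ln\frac1\delta+O(1).
\end{equation}
\end{proposition}

\begin{proof}
Existence is shown in Appendix~\ref{appB}, and the other claims in Appendix~\ref{appC}.
\end{proof}

For a narrow band, $G_{\rho,\alpha}$ is nearly a sine wave in $\ln s$. By \eqref{wave} below, its centre is about $1/\alpha$ and its amplitude is about
\[
 \frac{2\omega\sqrt{1+\omega^2}\;|\Gamma(\alpha+i\omega)|}{\alpha^2\,\Gamma(\alpha)},\qquad \omega=\frac{2\pi}{\ln\rho}.
\]
This leading term gives $\rho\approx3$ for the band $1\pm0.05$, and $\rho\approx2$ for the band $1\pm0.0008$. We use these two values only for illustration.

\subsection{The longest plateau with $k$ latent classes}

Let $\tau_k(a,b)$ be the supremum of all $\tau$ for which some frailty with mean one and at most $k$ support points satisfies
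\begin{equation}\label{band}
 a\leq\RFV(\Lambda)\leq b\qquad\text{for all }0\leq\Lambda\leq\tau .
\end{equation}
The support points and their probabilities are otherwise unrestricted. In particular, a cure fraction is allowed.

\begin{theorem}\label{finite}
Let $0<a<b<\infty$, $\rho=\rho(a,b)$ and $k\geq2$.
\begin{enumerate}
\item[(i)] If a frailty with mean one and at most $k$ support points satisfies \eqref{band}, then
\[
 \E_\tau(Z)\geq\rho^{-(k-1)},\qquad \tau\leq\frac{\rho^{k-1}-1}{a},\qquad \mathcal L(\tau)\geq\rho^{-(k-1)/a}.
\]
\item[(ii)] There is a constant $c>0$, depending only on $a$ and $b$, such that $\tau_k(a,b)\geq c\rho^k$.
\end{enumerate}
Consequently, the least number of support points with which a frailty of mean one can satisfy \eqref{band} is $\ln\tau/\ln\rho+O(1)$ as $\tau\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The limit theorem of \citet{BU} implies that the RFV of each $k$-point frailty eventually leaves the band. Part (i) gives a time by which this has happened for all of them, and part (ii) shows that this time is correct up to a constant factor.

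The bound on $\mathcal L(\tau)$ does not involve the baseline hazard. Suppose, for example, that the CRF is to stay between $1.95$ and $2.05$, close to that of a gamma frailty with variance one. Then $\rho\approx3$. Every four-class model has left this range by the time the proportion of event-free clusters falls below about $3\%$. For many classes, the attainable length of the plateau grows by a factor of about three per class.

The lower bound on $k$ comes from counting crossings. We show in Appendix~\ref{appA} that, on the scale of the mean frailty, the RFV of a $k$-point distribution can rise above that of any other distribution on at most $k-1$ separate occasions. But a curve that stays inside the band lies above a periodic curve filling the band at each trough, and below it at each peak. Comparison with a periodic extremal function is an idea of \citet{Kolmogorov}, from his inequality for derivatives.

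For part (ii) we keep $k$ consecutive atoms of $\gamma_{\rho,\alpha}$. The periodic curve touches both edges of the band, so even a small truncation error can take it outside. We therefore adjust the atoms and their masses so that the peaks move down and the troughs move up, by amounts that dominate this error.

\subsection{Plateaus of infinite length}

We now allow arbitrary frailty distributions. Let $N(x,y)\in\{0,1,\dots,\infty\}$ be the number of points of the support of $Z$ in $[x,y]$.

\begin{theorem}\label{infinite}
Let $0<a<b<\infty$ and $\rho=\rho(a,b)$. There is a constant $C$, depending only on $a$ and $b$, for which the following hold.
\begin{enumerate}
\item[(i)] If $\E(Z)=1$ and $a\leq\RFV(\Lambda)\leq b$ for all $\Lambda\geq0$, then
\[
 N(x,y)\geq\frac{\ln(y/x)}{\ln\rho}-C\qquad\text{for all }0<x<y\leq1 .
\]
\item[(ii)] There is a bounded discrete frailty that satisfies the assumptions of (i) and has
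\[
 N(x,y)\leq\frac{\ln(y/x)}{\ln\rho}+C\qquad\text{for all }0<x<y .
\]
Its RFV has lower limit $a$ and upper limit $b$ as $\Lambda\to\infty$.
\item[(iii)] Every frailty with $a\leq\liminf_{\Lambda\to\infty}\RFV(\Lambda)$ and $\limsup_{\Lambda\to\infty}\RFV(\Lambda)\leq b$ satisfies
\[
 \liminf_{x\downarrow0}\frac{N(x,1)}{\ln(1/x)}\geq\frac1{\ln\rho},
\]
with equality for the frailty in (ii).
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

The atoms in (ii) can be listed in descending order, but not in ascending order, so this frailty falls outside the assumptions of \citet{BU}. Part (i) has a reading in terms of hazard ratios. If heterogeneity among survivors is to stay in the band indefinitely, then along any long run of consecutive classes with frailty in $(0,1]$, the geometric mean of the hazard ratios between neighbours is at most $\rho+o(1)$.

\section{Discussion}\label{disc}

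A single constant governs how well latent classes can imitate the constant heterogeneity and association of a gamma frailty. Over a long follow-up, each unit of $\ln\Lambda$ costs $1/\ln\rho(a,b)$ classes. By \eqref{narrow}, this cost is about $\pi^{-2}\ln(1/\delta)$ for a small tolerance $\delta$. Thus the degeneration found by \citet{BU} can be postponed for a time that is exponential in the number of classes, with base $\rho(a,b)$ and no larger base.

The results describe what a model class can represent. They do not give rates for estimating the frailty distribution or for selecting $k$ from data. They are restricted to time-invariant univariate and shared frailties, because \eqref{ode} and the crossing bound use that structure. The constants $c$ and $C$ depend on the band, and we have not optimised them. We have also not determined $\tau_k(a,b)$ exactly for a given $k$, nor shown that every optimal support is asymptotically geometric.

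\appendix

\section{Crossings of two RFVs}\label{appA}

\begin{lemma}\label{cross}
Let $\mu$ and $\nu$ be measures as in Section~\ref{model}, and let $\mu$ have exactly $k<\infty$ support points. Let $x_1<\dots<x_{2p-1}$ lie in both mean domains. If $R_\mu(x_i)-R_\nu(x_i)$ is positive for odd $i$ and negative for even $i$, then $p\leq k-1$.
\end{lemma}

We show that size-biasing both measures cannot remove crossings, and that after enough size-biasing the crossings can be counted directly. The argument is in the tradition of variation diminishing \citep{Karlin}, and is modelled on the monotonicity of the number of zeros for parabolic equations \citep{Angenent}. No result from either source is needed.

\begin{proof}
\emph{Step 1: reduction.} Suppose that, along a sequence of measures, $M_0,M_1,M_2$ converge pointwise on an open interval to those of a given measure. They are monotone and the limits are continuous, so the convergence is locally uniform. Since $m$ is strictly monotone, the functions $R$ then converge at the corresponding means. The finitely many strict inequalities in the lemma therefore survive such approximations.

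Restrict $\nu$ to a large bounded interval and round up to a fine positive grid. Then shift $\mu$ slightly to the right, and add two atoms of small mass to $\nu$. In this way we may assume that both supports are finite, positive and disjoint, and that $\nu$ has atoms on both sides of the support $z_{(1)}<\dots<z_{(k)}$ of $\mu$.

Let $I=(z_{(1)},z_{(k)})$, $\mu_n(dz)=z^n\mu(dz)$ and $\nu_n(dz)=z^n\nu(dz)$. Put $D_n=V_{\mu_n}-V_{\nu_n}$ on $I$. The function $V_{\mu_n}$ tends to zero at both ends of $I$, while $V_{\nu_n}$ is positive and continuous on the closure of $I$. Thus $D_n$ is negative near both ends. Say that a function on $I$ \emph{alternates} if it takes the strict signs $-,+,-,\dots,+,-$ at some $2p+1$ increasing points. Then $D_0$ alternates.

\emph{Step 2: if $D_n$ alternates, so does $D_{n+1}$.} The mean function of $\mu_n$ is $m_n=M_{n+1}/M_n$, and
\[
 m_n'=-V_{\mu_n}(m_n)=-m_n(m_{n+1}-m_n).
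\]
Define the increasing bijection $f_\mu:I\to I$ by $f_\mu(m_{n+1}(s))=m_n(s)$. Then
\[
 f_\mu^{-1}(x)=x+\frac{V_{\mu_n}(x)}{x},\qquad
 f_\mu'(t)=\frac{f_\mu(t)\,(t-f_\mu(t))}{V_{\mu_{n+1}}(t)} .
\]
Hence $U_\mu=1/f_\mu$ satisfies $tU_\mu(t)>1$ and the linear equation
\[
 U_\mu'(t)=-\frac{tU_\mu(t)-1}{V_{\mu_{n+1}}(t)} .
\]
Define $f_\nu$ and $U_\nu$ in the same way on the mean domain of $\nu$, and put $\Delta=U_\mu-U_\nu$ on $I$. For $x\in I$ and $t=f_\mu^{-1}(x)$, the numbers
\[
 D_n(x),\qquad t-f_\nu^{-1}(x),\qquad f_\nu(t)-f_\mu(t),\qquad \Delta(t)
\]
have the same sign. So $\Delta$ alternates. Subtracting the two linear equations gives
\[
 \Delta'(t)+\frac{t\,\Delta(t)}{V_{\nu_{n+1}}(t)}
 =\frac{tU_\mu(t)-1}{V_{\mu_{n+1}}(t)V_{\nu_{n+1}}(t)}\;D_{n+1}(t).
\]
Let $\Phi$ be an antiderivative of $t/V_{\nu_{n+1}}(t)$. Then $e^\Phi\Delta$ alternates, and its derivative has the sign of $D_{n+1}$. By the mean value theorem, $D_{n+1}$ takes the signs $+,-,\dots,+,-$ at $2p$ increasing points. It is also negative near $z_{(1)}$, so it alternates.

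\emph{Step 3: large $n$.} Let $w_i$ be the probabilities proportional to $\mu(\{z_{(i)}\})z_{(i)}^n\exp\{-sz_{(i)}\}$. For $i<j<l$, write $z_{(j)}=\vartheta z_{(i)}+(1-\vartheta)z_{(l)}$ with $0<\vartheta<1$. Then
\[
 w_i^{\vartheta}w_l^{1-\vartheta}
 =C_{ijl}\,w_j\biggl(\frac{z_{(i)}^{\vartheta}z_{(l)}^{1-\vartheta}}{z_{(j)}}\biggr)^{n},
\]
where $C_{ijl}$ does not depend on $n$ or $s$. By the strict inequality between the geometric and arithmetic means, this tends to zero uniformly in $s$. Thus every limit of such distributions as $n\to\infty$ is carried by at most two neighbouring atoms, and is determined by its mean. By compactness, $V_{\mu_n}$ converges uniformly to the function that equals
\[
 (x-z_{(i)})(z_{(i+1)}-x)\qquad\text{on }[z_{(i)},z_{(i+1)}].
\]
The derivative of a variance function is the third central moment divided by the variance. Hence $V_{\mu_n}'(x)\to z_{(i)}+z_{(i+1)}-2x$ locally uniformly on $(z_{(i)},z_{(i+1)})$. The same statements hold for $\nu_n$.

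It follows that $D_n$ converges uniformly to a function $D_\infty$, with locally uniform convergence of derivatives away from the atoms. The quadratic terms cancel, so $D_\infty$ is affine between consecutive points of the union of the two supports. It is negative at the atoms of $\mu$ and positive at the atoms of $\nu$ in $I$. It therefore has at most two zeros between neighbouring atoms of $\mu$. None of them is an atom, and the slope at each is non-zero. For large $n$, then, $D_n$ has at most $2(k-1)$ zeros. By Step 2 it has at least $2p$.
\end{proof}

\section{The RFV of geometrically spaced measures}\label{appB}

We write $G=G_{\rho,\alpha}$. This function is positive, analytic in $s$, and jointly continuous in $(\rho,\alpha,s)$. The notation $A\asymp B$ means that $A/B$ is bounded above and below by positive constants.

\begin{lemma}\label{basic}
The function $G$ is not constant, and
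\begin{equation}\label{apriori}
 \min G\leq\frac1\alpha\leq\max G,\qquad \max G\geq\frac{(\rho-1)^2}{4\rho}.
\end{equation}
As $\omega=2\pi/\ln\rho\to\infty$, uniformly in $s>0$ and in $\alpha$ from a compact subset of $(0,\infty)$,
\begin{equation}\label{wave}
 G(s)=\frac1\alpha+\frac{2}{\alpha^2}\operatorname{Re}\Bigl\{i\omega(i\omega-1)\frac{\Gamma(\alpha+i\omega)}{\Gamma(\alpha)}s^{-i\omega}\Bigr\}+O(e^{-3\pi\omega/4}).
\end{equation}
Every interval $[a,b]$ with $0<a<b<\infty$ is the range of some $G_{\rho,\alpha}$.
\end{lemma}

\begin{proof}
If $G$ were a constant $\theta$, then \eqref{ode} and $m(\rho s)=m(s)/\rho$ would give $1/m(s)=\theta s$. So $M_0$ would be a multiple of $s^{-1/\theta}$. This is the Laplace transform of a measure without atoms, a contradiction.

Between $s=1$ and $s=\rho$, the function $\ln M_0$ falls by $\alpha\ln\rho$ and $\ln m$ falls by $\ln\rho$. By \eqref{ode}, $1/\alpha=\int_1^\rho mG\big/\int_1^\rho m$, which proves the first part of \eqref{apriori}. There is no mass in $(1,\rho)$, so the variance at mean $x$ is at least $(x-1)(\rho-x)$. Taking $x=2\rho/(1+\rho)$ proves the second part.

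As in \citet{Beylkin} and \citet{McLean}, Poisson summation for the Schwartz function $u\mapsto\exp\{qu-e^u\}$ gives
\[
 S_q(s)\ln\rho=\sum_{n\in\mathbb Z}\Gamma(q+in\omega)s^{-in\omega}.
\]
Put $g_r=\Gamma(\alpha+r+i\omega)/\Gamma(\alpha+r)$ for $r=0,1,2$. By Stirling's formula,
\begin{equation}\label{stirling}
 |g_r|\asymp\omega^{\alpha+r-1/2}e^{-\pi\omega/2}.
\end{equation}
The terms with $|n|\geq2$, and all products of two $g_r$, contribute $O(e^{-3\pi\omega/4})$. Hence
\[
 1+G(s)=\frac{\alpha+1}{\alpha}\Bigl(1+2\operatorname{Re}\{(g_0-2g_1+g_2)s^{-i\omega}\}\Bigr)+O(e^{-3\pi\omega/4}).
\]
Since $g_0-2g_1+g_2=g_0\,i\omega(i\omega-1)/(\alpha(\alpha+1))$, this is \eqref{wave}.

For the last claim, put $e_1=\min G-a$, $e_2=\max G-b$ and $\vartheta=(1/\alpha-a)/(b-a)$. Consider the continuous functions
\[
 e_2-e_1\qquad\text{and}\qquad \vartheta e_2+(1-\vartheta)e_1
\]
of $(\rho,\alpha)\in[\rho_0,\rho_1]\times[1/b,1/a]$. If $\rho_0$ is close to one, the first is negative at $\rho=\rho_0$ by \eqref{wave}. If $\rho_1$ is large, it is positive at $\rho=\rho_1$ by \eqref{apriori}. Again by \eqref{apriori}, the second is non-negative at $\alpha=1/b$ and non-positive at $\alpha=1/a$. The Poincar\'e--Miranda theorem \citep{Kulpa} states that two continuous functions on a rectangle with these signs on the two pairs of opposite sides have a common zero. At that zero, $e_1=e_2=0$.
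\end{proof}

For the rest of this appendix, fix $\rho$ and $\alpha$, and let $[a,b]$ be the range of $G$. We truncate $\gamma_{\rho,\alpha}$ and perturb it at both ends. Let $0<\sigma<\alpha/2$, and let $c_+,d_+,c_-,d_-$ be real numbers. For $k\in\{2,3,\dots,\infty\}$ put $\varepsilon=\rho^{-(k-1)}$, so that $\varepsilon=0$ if $k=\infty$, and
\[
 u(z)=c_+z^\sigma+c_-(\varepsilon/z)^\sigma,\qquad v(z)=d_+z^\sigma+d_-(\varepsilon/z)^\sigma .
\]
Let $\nu^{(k)}$ put mass $z^\alpha e^{u(z)}$ at the point $ze^{v(z)}$, for each $z=\rho^{-j}$ with $0\leq j<k$. Write
\[
 \xi_+=s^{-\sigma},\qquad \xi_-=(\varepsilon s)^\sigma,\qquad \xi=\xi_++\xi_-,\qquad
 I_k(L)=\{s:\ s\geq L,\ \varepsilon s\leq1/L\}.
\]
On $I_k(L)$ we have $\xi\leq2L^{-\sigma}$. Define the polynomials
\[
 P_s(y)=\frac1{S_\alpha(s)}-\frac{2y}{S_{\alpha+1}(s)}+\frac{y^2}{S_{\alpha+2}(s)},\qquad Q_s(y)=yP_s'(y)-yP_s(y),
\]
and, for $q>-\alpha$, the sums
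\[
 A_q(s)=\sum_{y\in s\rho^{\mathbb Z}}y^{\alpha+q}e^{-y}P_s(y),\qquad
 B_q(s)=\sum_{y\in s\rho^{\mathbb Z}}y^{\alpha+q}e^{-y}Q_s(y).
\]
The functions $F_\pm=c_\pm A_{\pm\sigma}+d_\pm B_{\pm\sigma}$ are continuous and invariant under $s\mapsto\rho s$.

\begin{lemma}\label{expand}
For all sufficiently large $L$, the measure $\nu^{(k)}$ satisfies $m(s)\asymp1/s$ and
\[
 \ln\{1+\RFV_{\nu^{(k)}}(s)\}=\ln\{1+G(s)\}+\xi_+F_+(s)+\xi_-F_-(s)+O(\xi^2)
\]
for $s\in I_k(L)$. The implied constants do not depend on $k$, $s$ or $L$, and the threshold for $L$ does not depend on $k$.
\end{lemma}

\begin{proof}
Put $y=sz$ and $t=z^\sigma+(\varepsilon/z)^\sigma=\xi_+y^\sigma+\xi_-y^{-\sigma}$. For $r=0,1,2$,
\[
 s^{\alpha+r}M_r(s)=\sum_{0\leq j<k}y^{\alpha+r}\exp\{u+rv-ye^v\},\qquad z=\rho^{-j}.
\]
We have $u,v=O(t)$ for all $z>0$. In this sum $\varepsilon\leq z\leq1$, so $|u|,|v|\leq K$, where $K=|c_+|+|c_-|+|d_+|+|d_-|$. With $\kappa=e^{-K}$, Taylor's formula gives
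\[
 \exp\{u+rv-ye^v\}=e^{-y}\{1+u+(r-y)v\}+O\bigl(t^2(1+y)^2e^{-\kappa y}\bigr).
\]
For every other $j\in\mathbb Z$ we have $t\geq1$, and the main term on the right is itself bounded by a multiple of the error term. We may therefore sum over all $j\in\mathbb Z$. The total error is at most a constant times
\[
 \xi^2\sum_{y\in s\rho^{\mathbb Z}}y^{\alpha+r}(y^\sigma+y^{-\sigma})^2(1+y)^2e^{-\kappa y},
\]
and this sum is bounded in $s$ because $2\sigma<\alpha$. Thus
\[
 s^{\alpha+r}M_r(s)=S_{\alpha+r}(s)+\sum_{\pm}\xi_\pm\sum_{y\in s\rho^{\mathbb Z}}y^{\alpha+r\pm\sigma}e^{-y}\{c_\pm+(r-y)d_\pm\}+O(\xi^2).
\]
The inner sums are bounded and $S_{\alpha+r}\asymp1$. For small $\xi$ this gives $m(s)\asymp1/s$. The expansion follows from $\ln(1+\RFV)=\ln M_0-2\ln M_1+\ln M_2$.
\end{proof}

\begin{lemma}\label{unique}
There are points $s_a<s_b<\rho s_a$ such that $G$ equals $a$ exactly on $s_a\rho^{\mathbb Z}$ and equals $b$ exactly on $s_b\rho^{\mathbb Z}$.
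\end{lemma}

\begin{proof}
Suppose that $G$ has two maximisers or two minimisers in one period. It is not constant on any interval. So there are $\theta>0$ and $t_1<t_2<t_3<t_4<\rho t_1$ at which $G-\theta$ has the strict signs $+,-,+,-$. Apply Lemma~\ref{expand} with $c_\pm=d_\pm=0$. For a large fixed $L$, the function $\RFV_{\nu^{(k)}}-\theta$ has the same signs at all points $t_i\rho^j\in I_k(L)$. A gamma distribution with shape $1/\theta$ has $R\equiv\theta$ on $(0,\infty)$. Comparing $\nu^{(k)}$ with it in Lemma~\ref{cross} gives $2k-O(1)\leq k-1$, which fails for large $k$.
\end{proof}

\begin{lemma}\label{correct}
There are arbitrarily small $\sigma>0$ with the following property. For two choices of $(c_\pm,d_\pm)$, not depending on $k$, the resulting measures $\nu^{(k)}_{\rm in}$ and $\nu^{(k)}_{\rm out}$ satisfy, for all large $L$ and all $k$:
\begin{enumerate}
\item[(i)] the RFV of $\nu^{(k)}_{\rm in}$ lies in $[a,b]$ throughout $I_k(L)$;
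\item[(ii)] the RFV of $\nu^{(k)}_{\rm out}$ is at most $a-\xi/2$ on $I_k(L)\cap s_a\rho^{\mathbb Z}$, and at least $b+\xi/2$ on $I_k(L)\cap s_b\rho^{\mathbb Z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the determinant
\[
 W(q)=A_q(s_a)B_q(s_b)-A_q(s_b)B_q(s_a)
\]
has only isolated zeros in $(-\alpha,\infty)$. Put $H(y,\tilde y)=P_{s_a}(y)Q_{s_b}(\tilde y)-P_{s_b}(\tilde y)Q_{s_a}(y)$. This polynomial has degree five, and its homogeneous part of degree five is $h\,y^2\tilde y^2(y-\tilde y)$ with $h>0$. Multiplying out the sums gives
\[
 W(q)=(s_as_b)^{\alpha+q}\sum_{n\in\mathbb Z}w_n\zeta^n,\qquad
 w_n=\sum_{i+j=n}\exp\{-s_a\rho^i-s_b\rho^j\}H(s_a\rho^i,s_b\rho^j),
\]
where $\zeta=\rho^{\alpha+q}$. The Laurent series converges absolutely for $|\zeta|>1$, so it suffices to find one non-zero coefficient.

Take $n=2l$ and $(i,j)=(l+d,l-d)$. The exponent is $-\rho^l\phi(d)$, where $\phi(d)=s_a\rho^d+s_b\rho^{-d}$. The function $\phi$ is convex, and
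\[
 \phi(1)-\phi(0)=(\rho-1)(s_a-s_b/\rho)>0,\qquad \phi(-1)-\phi(0)=(\rho-1)(s_b-s_a/\rho)>0 .
\]
So $d=0$ is its only integer minimiser. By dominated convergence, as $l\to\infty$,
\[
 \rho^{-5l}\exp\{\rho^l\phi(0)\}\,w_{2l}\ \longrightarrow\ h\,s_a^2s_b^2(s_a-s_b)\neq0 .
\]
This proves the claim about $W$.

Hence $W(\sigma)W(-\sigma)\neq0$ for all sufficiently small $\sigma>0$. For such $\sigma$, choose the coefficients of $\nu^{(k)}_{\rm in}$ to solve
\[
 F_+(s_a)=F_-(s_a)=1,\qquad F_+(s_b)=F_-(s_b)=-1 .
\]
There is an open neighbourhood of $s_a\rho^{\mathbb Z}$, invariant under multiplication by $\rho$, on which $F_\pm\geq1/2$. There Lemma~\ref{expand} gives
\[
 \ln(1+\RFV)\geq\ln(1+a)+\xi/2-O(\xi^2)\geq\ln(1+a)
\]
for large $L$. Outside this neighbourhood, $G-a$ is bounded away from zero by Lemma~\ref{unique}, and $\RFV=G+O(\xi)\geq a$ for large $L$. The same argument at $s_b$ gives $\RFV\leq b$. This proves (i).

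For $\nu^{(k)}_{\rm out}$, reverse the signs of all four coefficients. Then $1+\RFV$ equals $(1+a)(1-\xi+O(\xi^2))$ on $s_a\rho^{\mathbb Z}$ and $(1+b)(1+\xi+O(\xi^2))$ on $s_b\rho^{\mathbb Z}$. This proves (ii).
\end{proof}

\section{Proofs of Theorem~\ref{finite} and Proposition~\ref{prop}}\label{appC}

By Lemma~\ref{basic} there is a pair $(\rho,\alpha)$ for which $G$ has range $[a,b]$. We prove Theorem~\ref{finite} for any such pair, and deduce the uniqueness of $\rho$ afterwards.

\begin{proof}[Proof of Theorem~\ref{finite}]
(i) Let $\mu$ be the distribution of $Z$. It is not degenerate, since $a>0$. By \eqref{band}, $a\leq R_\mu\leq b$ on $[m(\tau),1]$. The function $R_\mu$ is analytic and tends to zero at the largest atom. So it takes the values $a$ and $b$ at only countably many points.

Suppose that $m(\tau)<\rho^{-(k-1)}$, and let $x$ lie strictly between these numbers. Rescale $\gamma_{\rho,\alpha}$ to a measure $\nu$ with $R_\nu(x)=a$. There is a number $\chi\in(1,\rho)$, not depending on $x$, such that
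\[
 R_\nu(x\rho^j)=a,\qquad R_\nu(\chi x\rho^j)=b\qquad(j\in\mathbb Z).
\]
For all but countably many $x$ we have $R_\mu(x\rho^j)>a$ for $0\leq j\leq k-1$, and $R_\mu(\chi x\rho^j)<b$ for $0\leq j\leq k-2$. This contradicts Lemma~\ref{cross} with $p=k$. Hence $\E_\tau(Z)=m(\tau)\geq\rho^{-(k-1)}$.

By \eqref{ode} and $m(0)=1$,
\[
 1+a\tau\leq\frac1{m(\tau)},\qquad
 -a\ln\mathcal L(\tau)=a\int_0^\tau m\leq\int_0^\tau m\RFV=\ln\frac1{m(\tau)} .
\]
The other two bounds follow.

(ii) Fix $\sigma$ and $L$ as in Lemmas~\ref{expand} and~\ref{correct}. If $\rho^{k-1}>L^2$, start $\nu^{(k)}_{\rm in}$ at $L$. The resulting frailty has mean one and at most $k$ support points. By \eqref{restart} and Lemma~\ref{correct}(i), it satisfies \eqref{band} with
\[
 \tau=m(L)\bigl(\rho^{k-1}/L-L\bigr).
\]
By Lemma~\ref{expand}, $m(L)$ is bounded away from zero uniformly in $k$. This proves (ii) for large $k$. The finitely many remaining $k$ are covered by decreasing $c$. Indeed, there is a two-point frailty with mean one and variance in $(a,b)$, so $\tau_k\geq\tau_2>0$.
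\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The preceding proof shows that $\rho=\lim_{k\to\infty}\tau_k(a,b)^{1/k}$ for every pair $(\rho,\alpha)$ with range $[a,b]$. So $\rho$ is unique.

Let $(a_n,b_n)\to(a,b)$, where $0<a_n<b_n$ and $0<a\leq b<\infty$, and choose corresponding pairs $(\rho_n,\alpha_n)$. By \eqref{apriori} they lie in a compact subset of $[1,\infty)\times(0,\infty)$. Let $(\rho_*,\alpha_*)$ be a limit point. If $\rho_*=1$, then $a=b$ by \eqref{wave}. If $\rho_*>1$, then $G_{\rho_*,\alpha_*}$ has range $[a,b]$, so $a<b$ and $\rho_*=\rho(a,b)$. This proves continuity. It also shows that $\rho(\theta-\delta,\theta+\delta)\to1$ as $\delta\downarrow0$.

For these bands, \eqref{apriori} gives $\alpha=1/\theta+O(\delta)$, while \eqref{wave} and \eqref{stirling} give
\[
 \delta\asymp\omega^{\alpha+3/2}e^{-\pi\omega/2}.
\]
In particular $\omega\asymp\ln(1/\delta)$. Taking logarithms and using $\pi\omega/2=\pi^2/\ln\rho$ yields \eqref{narrow}.
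\end{proof}

\section{Proof of Theorem~\ref{infinite}}\label{appD}

\begin{proof}
(i) All constants in this part depend only on $a$ and $b$. We may assume that $N(x,y)$ is finite and, by increasing $C$, that $y/x$ exceeds any given constant. Let $\mu$ be the restriction of the distribution of $Z$ to $[x,y]$. It has at most $N(x,y)$ support points. Put
\[
 \beta=\min\{1,1/b\},\qquad \eta(w)=(x/w)^\beta+(w/y)^\beta .
\]

\emph{Step 1: tails among survivors.} Fix $\Lambda$ such that $w=m(\Lambda)=\E_\Lambda(Z)$ lies in $[x,y/2]$. By \eqref{ode}, $m(\Lambda+t)\geq w/(1+bwt)$ for $t\geq0$. Integrating gives $\E_\Lambda(e^{-tZ})\leq(1+bwt)^{-1/b}$. With $t=1/x$, Markov's inequality yields
\[
 P_\Lambda(Z<x)\leq e\,(bw/x)^{-1/b}.
\]
Since $w\leq1/2$, we also have $b\Lambda\geq1/w-1\geq1/(2w)$. So $t=1/(2bw)$ is at most $\Lambda$. On $[\Lambda-t,\Lambda]$ we have $1/m\geq1/w-bt=1/(2w)$, and therefore
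\[
 \E_\Lambda\bigl(e^{Z/(2bw)}\bigr)=\exp\int_{\Lambda-t}^{\Lambda}m\ \leq\ e^{1/b}.
\]
The first three moments of $Z/w$ are thus bounded. For $r=0,1,2$ it follows that
\[
 \E_\Lambda\bigl\{(Z/w)^r\,\mathbf 1(Z\notin[x,y])\bigr\}
 \leq P_\Lambda(Z<x)+\frac wy\E_\Lambda\bigl\{(Z/w)^{r+1}\bigr\}=O(\eta(w)).
\]
Since $\E_\Lambda\{(Z/w)^r\}\geq1$, restriction to $[x,y]$ multiplies each of $M_0,M_1,M_2$ by a factor $1+O(\eta(w))$.

Let $L_1$ be a large constant. If $w\in[L_1x,y/L_1]$, then the mean function of $\mu$ at $\Lambda$ lies in $[w/2,2w]$, and $\RFV_\mu(\Lambda)=\RFV(\Lambda)+O(\eta(w))>0$. Every such $w$ occurs, because $m$ decreases continuously from one to zero. By the intermediate value theorem, the mean domain of $\mu$ contains $[2L_1x,\,y/(2L_1)]$. Changing $w$ by a factor of at most two changes $\eta(w)$ by at most that factor. Hence, for a constant $C_1$,
\begin{equation}\label{local}
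 a-C_1\eta(w)\leq R_\mu(w)\leq b+C_1\eta(w)\qquad\text{for }2L_1x\leq w\leq\frac{y}{2L_1}.
\end{equation}

\emph{Step 2: comparison.} Let $k=1+\lfloor\ln(y/x)/\ln\rho\rfloor$, so that $\varepsilon=\rho^{-(k-1)}\asymp x/y$. Choose $\sigma<\beta$ in Lemma~\ref{correct}, and let $\nu$ be $\nu^{(k)}_{\rm out}$ rescaled by the factor $y$. By Lemma~\ref{expand}, each $s\in I_k(L)$ corresponds to a point $w(s)\asymp y/s$ of the mean domain of $\nu$, at which $R_\nu$ equals the RFV of $\nu^{(k)}_{\rm out}$ at $s$. The map $s\mapsto w(s)$ is decreasing, and
\[
 \eta(w(s))\asymp(\varepsilon s)^\beta+s^{-\beta}\leq L^{-(\beta-\sigma)}\xi .
\]
Fix $L$ so large that, on $I_k(L)$, the point $w(s)$ lies in the range of \eqref{local} and $C_1\eta(w(s))<\xi/2$. By Lemma~\ref{correct}(ii), $R_\mu-R_\nu$ is then positive at $w(s)$ for $s\in I_k(L)\cap s_a\rho^{\mathbb Z}$, and negative at $w(s)$ for $s\in I_k(L)\cap s_b\rho^{\mathbb Z}$. These two sets interlace, and the first has at least $k-2-2\ln L/\ln\rho$ elements. Lemma~\ref{cross} gives
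\[
 N(x,y)-1\geq k-2-\frac{2\ln L}{\ln\rho},
\]
which proves (i).

(ii) Start $\nu^{(\infty)}_{\rm in}$ at a large fixed $L$. By Lemma~\ref{correct}(i), the resulting frailty has its RFV in $[a,b]$ at all times. Its atoms are the points $\rho^{-j}\exp\{d_+\rho^{-j\sigma}\}/m(L)$, $j\geq0$. Their logarithms differ from $-j\ln\rho$ by a bounded amount, which gives the bound on $N(x,y)$. By Lemma~\ref{expand}, the RFV of $\nu^{(\infty)}_{\rm in}$ is $G(s)+O(s^{-\sigma})$ as $s\to\infty$. So its lower and upper limits are $a$ and $b$.

(iii) Let $0<\delta<a$. Start the distribution of $Z$ at a positive time after which the RFV stays in $[a-\delta,b+\delta]$. This changes the support only by a fixed scale factor. Part (i) therefore gives
\[
 \liminf_{x\downarrow0}\frac{N(x,1)}{\ln(1/x)}\geq\frac1{\ln\rho(a-\delta,b+\delta)} .
\]
Let $\delta\downarrow0$ and use the continuity in Proposition~\ref{prop}.
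\end{proof}

\end{document}
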